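# Monotonicity of Slepian-Wolf Density Evolution under Distribution Mismatch: A Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an LDPC coset code and a belief-propagation decoder designed for one source still work, without retuning, when the true source is better. The source is binary, the side information is finite-valued, and performance is measured by density evolution. Suppose every initial message has the sign of the true log-likelihood ratio and at most half its magnitude. We prove that, for every degree distribution pair and every iteration, the error probability is then at most four times that of matched decoding of the estimated source, taken with the true side-information marginal. The constant one half is best possible. For binary symmetric correlation with assumed crossover probability $p<(2-\sqrt2)/4$, we construct ensembles of rate arbitrarily close to the Slepian-Wolf limit that succeed at $p$. They fail at any prescribed finite set of crossover probabilities in an interval $(q_0,p)$, where $q_0=O(p^2)$.

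## I. Introduction

Let a binary memoryless source $X$ be compressed to the syndrome of an LDPC code and recovered by belief propagation from finite-valued side information $Y$. Chen, He and Jagmohan [1] reduced this problem, under density evolution, to coding for a symmetric channel. They made two further observations. A degree distribution pair that is feasible for one source is feasible for every better source [1, Theorem 6]. Also, density evolution remains valid when the decoder uses a wrong estimate of the source distribution [1, Eq. (5)]. The first observation presumes that the decoder is retuned to the better source. A designer who fixes both the code and the decoder for the worst anticipated source needs monotonicity under mismatch. We study how far this holds.

The source-channel duality was developed for mismatched decoding in [2]. Particular LDPC ensembles have been optimized numerically against estimation error [3], and the corresponding robustness question has been studied for polar codes [4]. Comparisons that hold for all ensembles come from degradation [9], from correlation inequalities on the Nishimori line [5], and from the less-noisy order [6]. All three require a matched decoder. Even for binary symmetric correlation, we know of no earlier result giving a positive crossover probability $q<p$ at which a decoder tuned to $p$ must succeed whenever it succeeds at $p$.

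We prove such a comparison for all ensembles and all sources whose true log-likelihood ratios are at least twice the assumed ones. We then show that the factor two cannot be lowered, even for codes near the Slepian-Wolf limit. For binary symmetric correlation with assumed log-likelihood ratio $L>0$, the true log-likelihood ratio beyond which every code is safe lies between $2L-\ln 8$ and $2L$. All statements concern density evolution with parallel updates, and the counterexamples have very large degrees.

Section II recalls density evolution and formulates the problem. Section III proves the comparison theorem, Section IV constructs the counterexamples, and Section V concludes.

## II. Review of Density Evolution

A degree distribution pair consists of polynomials $\lambda(z)=\sum_{i\ge2}\lambda_iz^{i-1}$ and $\rho(z)=\sum_{i\ge2}\rho_iz^{i-1}$, each with nonnegative coefficients summing to one. Its syndrome rate is $\int_0^1\rho\big/\int_0^1\lambda$.

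The true source distribution is $P$. The decoder holds an estimate with $0<P_{es}(x|y)<1$ and uses the initial messages
$$m_0(y)=\ln\frac{P_{es}(0|y)}{P_{es}(1|y)}.$$
We multiply every message by $(-1)^x$, where $x$ is the true value of its variable node, so that positive messages are correct. Let $\mathsf c$ be the distribution of $(-1)^Xm_0(Y)$ under $P$.

For independent messages $m\sim\mathsf a$ and $m'\sim\mathsf b$, write
$$t=\tanh(m/2),\qquad u=\tanh(m'/2),\qquad T=tu.$$
Let $\mathsf a\otimes\mathsf b$ be the distribution of $m+m'$, and $\mathsf a\boxtimes\mathsf b$ that of $m\boxtimes m'=2\tanh^{-1}T$. Powers are taken with $\otimes$ in $\lambda(\mathsf a)$ and with $\boxtimes$ in $\rho(\mathsf a)$.

**Theorem 1** ([1], Theorem 3 and Eq. (5)). *Under the tree assumption, the variable-to-check distributions $\mathsf P^{(l)}$ and the check-to-variable distributions $\mathsf Q^{(l)}$ satisfy*
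$$\mathsf P^{(0)}=\mathsf c,\qquad \mathsf Q^{(l)}=\rho(\mathsf P^{(l-1)}),\qquad \mathsf P^{(l)}=\mathsf c\otimes\lambda(\mathsf Q^{(l)}).$$

The error probability is $p_e^{(l)}=\Pr\{m<0\}+\frac12\Pr\{m=0\}$ for $m\sim\mathsf P^{(l)}$. Decoding *succeeds* if $p_e^{(l)}\to0$.

Put $\mu_j(\mathsf a)=E[t^j]$, so that $\mu_j(\rho(\mathsf a))=\rho(\mu_j(\mathsf a))$. A distribution is *symmetric* if, given $|m|$, the sign of $m$ is positive with probability $(1+|t|)/2$. In that case $\mu_1=\mu_2$ and the error probability is $E[1-|t|]/2$. Without mismatch all message distributions are symmetric [1, Lemma 1].

We also use $Z(\mathsf a)=E[\xi]$, where $\xi=e^{-m/2}$. It bounds the error probability from above. In terms of $\xi$, the two operations are $\xi\xi'$ and $\sqrt{(\xi^2+\xi'^2)/(1+\xi^2\xi'^2)}\le\xi+\xi'$. Hence, with or without symmetry,
$$Z(\mathsf a\otimes\mathsf b)=Z(\mathsf a)Z(\mathsf b),\qquad Z(\mathsf a\boxtimes\mathsf b)\le Z(\mathsf a)+Z(\mathsf b).\tag{1}$$

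**Example 1** (Binary Symmetric Correlation). Let $X=Y\oplus U$ with $U\sim\mathrm{Ber}(q)$ independent of $Y$. The decoder is *tuned to* $p\in(0,\frac12)$ if it assumes $U\sim\mathrm{Ber}(p)$. The initial distribution is then
$$\mathsf c_q=(1-q)\delta_L+q\delta_{-L},\qquad L=\ln\frac{1-p}{p}.$$
For $q\le p$ we have $Z(\mathsf c_q)\le 2\sqrt{p(1-p)}<1$, and $Z(\mathsf c_q)$ increases with $q$. So if iterating (1) proves success at $p$, it proves success at every $q\le p$. This says nothing about codes for which (1) is too weak to prove success at $p$.

**Definition 1** (Safe Crossover Probability). Let the decoder be tuned to $p$. Define $q^*(p)$ as the supremum of all $q'\in[0,p]$ such that every degree distribution pair that succeeds at $q=p$ also succeeds at every $q\in[0,q']$.

## III. Monotonicity under Distribution Mismatch

The usual proof of monotonicity relies on the symmetry of the messages, which mismatch destroys. We replace symmetry by a different property that survives both node operations. All distributions in this section have finite support in $\mathbb R$.

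**Definition 2** (Cautious Distribution). A distribution $\mathsf a$ is *cautious* if
$$W_{\mathsf a}(r):=E\left[e^{-m}\frac{t}{1-rt^2}\right]\ge0\quad\text{for all }r\in[0,1).$$

For independent $m,m'$ write $\hat E[f]=E[e^{-m-m'}f]$. This is integration against a product of two positive measures.

**Lemma 1.** *If $\mathsf a$ and $\mathsf b$ are cautious, so are their mixtures, $\mathsf a\otimes\mathsf b$ and $\mathsf a\boxtimes\mathsf b$. Moreover $\mu_1(\mathsf a)\ge\mu_2(\mathsf a)$.*

*Proof:* The claim for mixtures is clear. Since $e^{-m}=(1-t)/(1+t)$,
$$\mu_1(\mathsf a)-\mu_2(\mathsf a)=E[e^{-m}(t+t^2)]\ge W_{\mathsf a}(0)\ge0.$$

For real $v$ and $r=\tanh^2(v/2)$ we have
$$\tanh\frac{v+m}2-\tanh\frac{v-m}2=\frac{2(1-r)t}{1-rt^2}.$$
So $\mathsf a$ is cautious exactly when $E[e^{-m}\tanh\frac{v+m}2]\ge E[e^{-m}\tanh\frac{v-m}2]$ for every real $v$. Applying this to $m$ and then to $m'$ gives
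$$\hat E\tanh\frac{v+m+m'}2\ \ge\ \hat E\tanh\frac{v-m+m'}2\ \ge\ \hat E\tanh\frac{v-m-m'}2.$$
Thus $\mathsf a\otimes\mathsf b$ is cautious.

For the check operation, $e^{-(m\boxtimes m')}=(e^m+e^{m'})/(1+e^{m+m'})$. Therefore
$$e^{m+m'}e^{-(m\boxtimes m')}=e^m+e^{m'}-e^{-(m\boxtimes m')}=\frac{2t}{1-t}+\frac{2u}{1-u}+1+\frac{2T}{1+T}.$$
Multiplying by $T/(1-rT^2)$ and applying $\hat E$, we obtain
$$\begin{aligned}
W_{\mathsf a\boxtimes\mathsf b}(r)={}&E\left[e^{-m}\frac{2t^2}{1-t}W_{\mathsf b}(rt^2)\right]+E\left[e^{-m'}\frac{2u^2}{1-u}W_{\mathsf a}(ru^2)\right]\\
&+W_{\mathsf a}(0)W_{\mathsf b}(0)+\hat E\left[\frac{T^2}{1-rT^2}\left(\frac2{1+T}+rT\right)\right].
\end{aligned}$$
All four terms are nonnegative. ∎

We next show that cautious messages reinforce each other at least as well as symmetric messages of the same magnitudes. This rests on an elementary inequality. For $r\in[0,1)$ and $t,u\in(-1,1)$, put
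$$D_\pm=(1\pm T)^2-r(t\pm u)^2=(1-r)(1\pm T)^2+r(1-t^2)(1-u^2),$$
$$g(t)=\frac{1+t}{1-rt^2},\qquad F=\frac{(1-T)(1+t)^2(1+u)^2}{D_+D_-}.$$
Note that
$$g(t)\ge1+t\ \text{ for }t\ge0,\qquad 0<g(t)\le\frac1{1+|t|}\ \text{ for }t\le0.\tag{2}$$

**Lemma 2.** $\;TF\ge T\,\big(g(t)^2+g(u)^2-1\big)$.

*Proof:* Assume $T\neq0$ and let $J=(1-rt^2)(1-ru^2)$. By symmetry in $t,u$ there are three cases.

*Case 1: $0<u\le t$.* With $b=\sqrt r$,
$$D_+D_-=\big[(1+bt)^2-u^2(t+b)^2\big]\big[(1-bt)^2-u^2(t-b)^2\big].$$
Both factors are positive and $t+b\ge t(1+bt)$. So $D_+D_-\le(1-rt^2)^2(1-T^2)$, and $F\ge g(t)^2(1+u)^2/(1+T)$.

The ratio $(1+t)/(1+tu)$ increases with $t$, and $(1+t)(2+u-t)=2(1+u)+(t-u)(1-t)$. Hence
$$F-g(t)^2\ge\frac{u}{(1-rt^2)^2}\cdot\frac{1+t}{1+tu}\cdot(1+t)(2+u-t)\ge\frac{u(1+u)^2}{(1-ru^2)^2}\cdot\frac2{1+u^2}.$$
On the other hand,
$$g(u)^2-1\le\frac{(1+u)^2-(1-u^2)^2}{(1-ru^2)^2}=\frac{u(1+u)^2}{(1-ru^2)^2}\,(2-u).$$
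The claim follows from $(2-u)(1+u^2)=2-u(1-u)^2\le2$.

*Case 2: $t,u<0$.* We have $J=\alpha D_++(1-\alpha)D_-$ with $\alpha=\frac12-\frac14(1+r)T\in(0,1)$. So
$$J^2\ge4\alpha(1-\alpha)D_+D_-\ge(1-T^2)D_+D_-,$$
and
$$F\ge(1-T)(1-T^2)\,g(t)^2g(u)^2\ge(1-2T)\,g(t)^2g(u)^2.$$
By (2),
$$g(t)^2+g(u)^2-1=g(t)^2g(u)^2\big[1-(g(t)^{-2}-1)(g(u)^{-2}-1)\big]\le(1-4T)\,g(t)^2g(u)^2\le F.$$

*Case 3: $u<0<t$.* By the Cauchy-Schwarz inequality, $D_+D_-\ge D_0^2$, where
$$D_0=(1-r)(1-T^2)+r(1-t^2)(1-u^2)=J-(1-r)^2T^2.$$
The first expression gives $D_0\ge(1-rt^2)(1-u^2)$. The second gives $D_0\ge(1-T^2)J$, since $J\ge(1-r)^2$. Setting $\gamma=(1+u)(1-rt^2)/D_0$, we obtain
$$F\le(1+|T|)g(t)^2\gamma^2,\qquad\gamma\le\frac1{1+|u|},\qquad g(u)\ge(1-T^2)\gamma.$$
Since $g(t)^2-1\ge2t$,
$$\begin{aligned}
\frac{g(t)^2+g(u)^2-1-F}{\gamma^2}&\ge(g(t)^2-1)(1+|u|)^2+1-2T^2-(1+|T|)g(t)^2\\
&=(g(t)^2-1)\,|u|\,(2+|u|-t)-|T|-2T^2\\
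&\ge2|T|(1+|u|)-|T|-2T^2\ \ge\ 0.
\end{aligned}$$
As $T<0$, this is the claim. ∎

**Definition 3** (Reliability Order). For $r\in[0,1)$ let
$$V_{\mathsf a}(r)=E\frac{t^2}{1-rt^2},\qquad G_{\mathsf a}(r)=E\frac{1-t^2}{1-rt^2}=1-(1-r)V_{\mathsf a}(r).$$
Write $\mathsf a\succeq\mathsf b$ if $G_{\mathsf a}(r)\le G_{\mathsf b}(r)$ for all $r$. Let $\bar{\mathsf a}$ be the symmetric distribution under which $|m|$ has the same law as under $\mathsf a$.

The order depends only on magnitudes and is preserved by mixtures. On symmetric distributions it is the $\chi^2$ form of the less-noisy order [7]. Parts 1 and 2 below are known in that setting [6], while part 3 is what handles mismatch.

**Lemma 3.**

1. *If $\mathsf a\succeq\mathsf a'$, then $\mathsf a\boxtimes\mathsf b\succeq\mathsf a'\boxtimes\mathsf b$.*
2. *If $\mathsf a\succeq\mathsf a'$ and $\mathsf a,\mathsf a',\mathsf b$ are symmetric, then $\mathsf a\otimes\mathsf b\succeq\mathsf a'\otimes\mathsf b$.*
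3. *If $\mathsf a$ and $\mathsf b$ are cautious, then $\mathsf a\otimes\mathsf b\succeq\bar{\mathsf a}\otimes\bar{\mathsf b}$.*

*Proof:* Part 1 follows from $V_{\mathsf a\boxtimes\mathsf b}(r)=E[u^2V_{\mathsf a}(ru^2)]$.

For symmetric $\mathsf a$ and $\mathsf d$, averaging over the signs gives
$$1-\mu_1(\mathsf a\otimes\mathsf d)=E\frac{(1-t^2)(1-u^2)}{1-t^2u^2}=E_{\mathsf d}\big[(1-u^2)G_{\mathsf a}(u^2)\big].$$
Let $\mathsf d_r$ be the symmetric distribution with $u^2=r$. Applying this identity to $\mathsf a\otimes\mathsf b\otimes\mathsf d_r$ in two ways yields
$$(1-r)G_{\mathsf a\otimes\mathsf b}(r)=E_{\mathsf b\otimes\mathsf d_r}\big[(1-u^2)G_{\mathsf a}(u^2)\big],$$
which proves part 2.

For part 3, take all expectations under $\mathsf a$ and $\mathsf b$. The addition formula for $\tanh$ gives $G_{\mathsf a\otimes\mathsf b}(r)=E[(1-t^2)(1-u^2)/D_+]$. Independent symmetric messages with given magnitudes agree in sign with probability $(1+|T|)/2$, so
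$$G_{\bar{\mathsf a}\otimes\bar{\mathsf b}}(r)=E\left[(1-t^2)(1-u^2)\left(\frac{1+T}{2D_+}+\frac{1-T}{2D_-}\right)\right].$$
Now $D_+-D_-=4(1-r)T$ and $1-t^2=e^{-m}(1+t)^2$. Hence
$$G_{\bar{\mathsf a}\otimes\bar{\mathsf b}}(r)-G_{\mathsf a\otimes\mathsf b}(r)=2(1-r)\,\hat E[TF].$$
By Lemma 2,
$$\hat E[TF]\ge W_{\mathsf a}(0)W_{\mathsf b}(0)+W_{\mathsf b}(0)\,E\big[e^{-m}t(g(t)^2-1)\big]+W_{\mathsf a}(0)\,E\big[e^{-m'}u(g(u)^2-1)\big].$$
By (2), $t(g(t)^2-1)\ge0$ for every $t$. So the right side is nonnegative. ∎

We can now state the main result of this section.

**Theorem 2** (Monotonicity under Mismatch). *Suppose that, for every $y$ with $P(y)>0$, the message $m_0(y)$ lies in the closed interval between $0$ and*
$$\frac12\ln\frac{P(0|y)}{P(1|y)}\in[-\infty,\infty].$$
*Let $\tilde p_e^{(l)}$ be the error probability of matched decoding for the source $\tilde P(x,y)=P(y)P_{es}(x|y)$. Then, for every degree distribution pair and every $l$,*
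$$p_e^{(l)}\le4\,\tilde p_e^{(l)}.$$
*In particular, mismatched decoding succeeds whenever the pair is feasible for $\tilde P$.*

*Proof:* Given $Y=y$, the signed initial message equals $|m_0(y)|$ with probability $\pi=\max_xP(x|y)$, and $-|m_0(y)|$ otherwise. The hypothesis gives $\pi e^{-|m_0(y)|}\ge(1-\pi)e^{|m_0(y)|}$, so $\mathsf c$ is cautious. By Lemma 1, so is every distribution formed from $\mathsf c$ by the two operations and by mixing.

The matched recursion $\tilde{\mathsf P}^{(l)}$ starts from $\bar{\mathsf c}$, and $\mathsf c\succeq\bar{\mathsf c}$. Suppose $\mathsf a,\mathsf b$ are cautious, $\mathsf a',\mathsf b'$ are symmetric, $\mathsf a\succeq\mathsf a'$ and $\mathsf b\succeq\mathsf b'$. Lemma 3 gives
$$\mathsf a\boxtimes\mathsf b\succeq\mathsf a'\boxtimes\mathsf b',\qquad \mathsf a\otimes\mathsf b\succeq\bar{\mathsf a}\otimes\bar{\mathsf b}\succeq\mathsf a'\otimes\mathsf b'.$$
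By induction, $\mathsf P^{(l)}\succeq\tilde{\mathsf P}^{(l)}$ for all $l$. Using Lemma 1 and then the order at $r=0$,
$$p_e^{(l)}\le1-\mu_1(\mathsf P^{(l)})\le1-\mu_2(\mathsf P^{(l)})\le1-\mu_2(\tilde{\mathsf P}^{(l)})\le4\tilde p_e^{(l)}.$$
The last step uses $1-t^2\le2(1-|t|)$. ∎

*Remark:* The proof applies to any finite computation tree, so the same bound holds for the final bit decisions. By [1, Theorem 6], mismatched decoding also succeeds if the pair is feasible for some source worse than $\tilde P$.

## IV. Failure of Monotonicity

We return to Example 1, with the decoder tuned to $p<(2-\sqrt2)/4\approx0.146$. Write $\tau_q=1-2q$ and $\tau=\tau_p$, so that $\tau^2>\frac12$. Let $\omega(q)=q/(1-q)$, and let $H_b$ be the binary entropy function.

The construction exploits the quantity $\Delta=\mu_1-\mu_2$. It vanishes for symmetric distributions and is nonnegative for cautious ones. A negative value indicates an overconfident message. For $q<p$ the initial message has $\Delta>0$, but adding a constant $S>0$ to it can reverse the sign. With $\sigma=\tanh(S/2)$,
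$$\Delta_q(S):=\Delta(\mathsf c_q\otimes\delta_S)=2(1-\sigma)\left[(1-q)p\,\frac{\tau+\sigma}{(1+\tau\sigma)^2}-q(1-p)\,\frac{\tau-\sigma}{(1-\tau\sigma)^2}\right].$$
This is positive for $S>L$. It is negative for some $S>0$ exactly when $q>q_0$, where
$$\omega(q_0)=\omega(p)\inf_{0<\sigma<\tau}\frac{\tau+\sigma}{\tau-\sigma}\left(\frac{1-\tau\sigma}{1+\tau\sigma}\right)^2.\tag{3}$$
The function being minimized equals $1$ at $\sigma=0$ and has derivative $2/\tau-4\tau<0$ there. Hence $q_0<p$.

For $S=L-\ln3$, the negative atom has $t-t^2=-\frac34$ and the positive atom has $t-t^2<2e^{-m}=6e^{-2L}$. Hence
$$\omega(q_0)\le8\,\omega(p)^2.\tag{4}$$

**Theorem 3.** *Let $0<p<(2-\sqrt2)/4$ and $R>H_b(p)$. There is $q_1<p$ with the following property. For every $\epsilon>0$ and all disjoint finite sets $\mathcal A\subset[q_1,p)$ and $\mathcal B\subset(q_0,p)$, some degree distribution pair of syndrome rate less than $R$ satisfies, with the decoder tuned to $p$,*

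1. *$p_e^{(l)}\to0$ for every $q\in\mathcal A\cup\{p\}$;*
2. *$p_e^{(l)}\ge\frac12-\epsilon$ for all $l\ge2$ and every $q\in\mathcal B$.*

*If $R>6\sqrt{p(1-p)}$, one may take $q_1=0$.*

*Remark:* Success and failure can therefore alternate any finite number of times as the source improves. Mismatched density evolution need not have a threshold.

We start from a good code and add a few variable nodes of very high degree, called *hubs*. The first iteration makes the hubs overconfident for $q\in\mathcal B$ but not for $q\in\mathcal A\cup\{p\}$. In the second iteration, checks of high degree turn overconfidence into noise, which then persists. Otherwise the hubs are decoded and the good code takes over.

We may assume $\epsilon<\min\{2\tau^2-1,\,1-\tau\}$. Put $\theta=(1+\epsilon)/2<\tau^2$.

**Lemma 4.** *There are an integer $k\ge2$ and a random variable $s$ with finitely many positive values for which the following holds. Let $\mathsf z_q$ be the distribution of a message from $\mathsf c_q$ plus a $\mathrm{Poisson}(s)$ number of independent messages from $\mathsf c_q^{\boxtimes k}$. Then*

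*(a) $\Delta(\mathsf z_q)>0$ on $\mathcal A$ and $\Delta(\mathsf z_q)<0$ on $\mathcal B$;*

*(b) $\mu_1(\mathsf z_q)>\tau$ and $\mu_2(\mathsf z_q)>\tau$ on $\mathcal A\cup\mathcal B\cup\{p\}$;*

*(c) $4\theta^kE[s]<\epsilon$.*

*Proof:* List $\mathcal A\cup\mathcal B$ as $b_1>\dots>b_n$. Choose $S_j>0$ so that $\Delta_{b_j}(S_j)$ has the sign required in (a). Put $w_j=w^j$ for $1\le j\le n$ and $w_0=1-\sum_{j\ge1}w_j$. Take $w>0$ so small that
$$2w_0-1>\tau,\qquad 2\sum_{j>i}w_j<w_i\,|\Delta_{b_i}(S_i)|\quad(1\le i\le n).$$

A message from $\mathsf c_q^{\boxtimes k}$ has magnitude $\ell_k=2\tanh^{-1}(\tau^k)\sim2\tau^k$ and mean $\tau_q^k\ell_k$. Let $s=s_j$ with probability $w_j$, where
$$s_0=\frac k{\tau^k\ell_k},\qquad s_j=\frac{S_j}{\tau_{b_j}^k\ell_k}\quad(j\ge1),$$
and let $k\to\infty$. Every $s_j$ is $O(k\tau^{-2k})$, which gives (c).

Given $s=s_0$, the Poisson sum has mean at least $k$ and variance $O(k)$ for all $q\le p$. It tends to $+\infty$ in probability, which gives (b).

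Given $s=s_j$ with $j\ge1$, the sum has mean $S_j(\tau_q/\tau_{b_j})^k$ and variance $O((\tau/\tau_{b_j})^k)\to0$. At $q=b_i$ it therefore tends to $+\infty$ for $j<i$ and to $S_i$ for $j=i$. Since $|t-t^2|\le2$,
$$\big|\Delta(\mathsf z_{b_i})-w_i\Delta_{b_i}(S_i)\big|\le2\sum_{j>i}w_j+o(1),$$
which gives (a). ∎

Next we describe the good code, for which messages may equal $+\infty$. Write $\mathsf a_M\Rightarrow\mathsf a$ if $\xi=e^{-m/2}$ converges in distribution and $Z(\mathsf a_M)\to Z(\mathsf a)<\infty$. By the formulas preceding (1) and uniform integrability, both operations preserve this convergence. So does a check operation with a random number of inputs, if that number converges in distribution and has bounded second moment.

**Definition 4** (Base Ensemble). A *base ensemble* consists of a variable degree distribution $\lambda_b$ with all degrees at least $3$, and a random variable $\kappa$ with values in some $[\kappa_-,\kappa_+]\subset(0,\infty)$. Its rate is $E[1/\kappa]\big/\int_0^1\lambda_b$. Let
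$$\Pi_\kappa(\mathsf a)=\sum_{j\ge0}e^{-\kappa}\frac{\kappa^j}{j!}\,\mathsf a^{\boxtimes j},\qquad \mathsf a^{\boxtimes0}=\delta_\infty,$$
and
$$\mathsf x_0=\mathsf c_q,\qquad\mathsf y_l=E[\Pi_\kappa(\mathsf x_{l-1})],\qquad\mathsf x_l=\mathsf c_q\otimes\lambda_b(\mathsf y_l).$$
The base ensemble is *good for $q$* if $Z(\mathsf y_l)<1$ for all $l\ge1$ and $Z(\mathsf y_l)\to0$.

Uncoupled ensembles achieve capacity under matched decoding by a theorem of Mergen, which is described and refined by Kudekar and Urbanke [8]. They use Poisson mixtures spread over many scales. The case $q=p$ of the next lemma is a version of that result, for which we claim no novelty. We prove it because we need this particular form.

**Lemma 5.** *For $R>H_b(p)$, some base ensemble of rate less than $R$ is good for all $q$ in an interval $[q_1,p]$ with $q_1<p$. If $R>6\sqrt{p(1-p)}$, one may take $q_1=0$.*

*Proof:* By (1), for $q\le p$,
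$$Z(\mathsf y_l)\le1\quad\text{implies}\quad Z(\mathsf y_{l+1})\le\kappa_+Z(\mathsf c_q)Z(\mathsf y_l)^2.\tag{5}$$
For the second claim, take $\lambda_b(z)=z^2$ and a constant $\kappa$ with $3/R<\kappa<1/Z(\mathsf c_p)$. Then $Z(\mathsf y_1)\le\kappa Z(\mathsf c_q)<1$, and (5) applies.

For the first claim, choose $R'\in(H_b(p),R)$ and $\kappa_->0$ with
$$\beta:=\sqrt{H_b(p)/R'+\kappa_-}<1.$$
Choose an integer $K_0\ge2$ with $(1+1/R')\beta^{K_0-1}<1-\beta$. For an integer $K$, let $\kappa$ be uniform on $[\kappa_-,\kappa_+]$, where $\kappa_+=\kappa_-+K/R'$, and let
$$\lambda_b(z)=\frac1K\sum_{i=K_0}^{K_0+K-1}z^i.$$
The rate tends to $R'$ as $K\to\infty$. Fix $K$ so that it is below $R$.

At $q=p$ we use the following standard facts about symmetric distributions [9, Ch. 4]. The recursion is monotone under degradation and converges to a fixed point $(\mathsf x,\mathsf y)$. The functionals $Z$ and $H(\mathsf a)=E\log_2(1+e^{-m})$ are continuous, and $Z^2\le H\le1$. Finally,
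$$\langle\mathsf a,\mathsf b\rangle:=H(\mathsf a)-H(\mathsf a\otimes\mathsf b)=H(\mathsf a\boxtimes\mathsf b)-H(\mathsf b)\ge0.$$
This pairing is affine in each argument. Its first form telescopes:
$$K\langle\mathsf x,\mathsf y\rangle=H(\mathsf c_p\otimes\mathsf y^{\otimes K_0})-H(\mathsf c_p\otimes\mathsf y^{\otimes(K_0+K)})\le H_b(p).$$
Its second form gives $\frac d{d\kappa}H(\Pi_\kappa(\mathsf x))=\langle\mathsf x,\Pi_\kappa(\mathsf x)\rangle\ge0$, so
$$\frac K{R'}\langle\mathsf x,\mathsf y\rangle=H(\Pi_{\kappa_+}(\mathsf x))-H(\Pi_{\kappa_-}(\mathsf x))\ge H(\mathsf y)-\kappa_-.$$
Thus $Z(\mathsf y)\le\beta$. By (1),
$$Z(\mathsf y)\le\kappa_+Z(\mathsf x)\le(1+1/R')\,\frac{Z(\mathsf y)^{K_0}}{1-\beta},$$
and the choice of $K_0$ forces $Z(\mathsf y)=0$.

Each $\mathsf y_l$ is symmetric with an atom at $+\infty$, so $Z(\mathsf y_l)<1$. Choose $l_0$ with $\kappa_+Z(\mathsf y_{l_0})<1$. By continuity, this inequality and $Z(\mathsf y_l)<1$ for $l\le l_0$ persist on some $[q_1,p]$. Then (5) finishes the proof. ∎

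*Proof of Theorem 3:* Take $k$ and $s$ from Lemma 4 and the base ensemble from Lemma 5.

*Step 1: The degree distribution pair.* Write $\bar\mu_3=E|t|^3$, and note that $\bar\mu_3(\mathsf z_q)<\mu_2(\mathsf z_q)<1$. For $q\in\mathcal B$, Lemma 4 gives
$$\tau<\zeta_q:=\max\{\mu_1(\mathsf z_q),\bar\mu_3(\mathsf z_q)\}<\mu_2(\mathsf z_q).$$
Choose $\tau<\theta_1<\dots<\theta_I<1$ such that

- $\theta_1<1-\epsilon$, and $\theta_1<\mu_2(\mathsf z_q)$ for all $q\in\mathcal A\cup\mathcal B\cup\{p\}$;
- for each $q\in\mathcal B$, the interval $(\zeta_q,\mu_2(\mathsf z_q))$ contains some $\theta_i$ with $i\ge2$.

Put $d_1=1$. Choose positive integers $d_2,\dots,d_I$ successively so that, whenever $\theta_i$ with $i\ge2$ lies in such an interval,
$$d_i\ln\frac{\mu_2(\mathsf z_q)}{\theta_i}>2\max_{j<i}d_j\ln\frac1{\theta_j}.$$
The function $\phi(z)=\max_id_i\ln(z/\theta_i)$ is continuous, strictly increasing and zero at $\theta_1$. It satisfies
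$$\phi(\mu_2(\mathsf z_q))>\max\{0,\,2\phi(\zeta_q)\}\qquad(q\in\mathcal B).\tag{6}$$

For a large integer $M$, put $N=\exp(M^{3/2})$ and
$$\lambda(z)=M^{-2}\lambda_b(z)+(1-M^{-2})\,E\big[z^{\lceil sN\rceil}\big],$$
$$\rho(z)=\frac1N\Big(z^k+\sum_{i=1}^I(z/\theta_i)^{d_iM}\Big)+(1-\eta)\,E\big[z^{\lceil\kappa M^2\rceil}\big],$$
where $\eta=e^{O(M)}/N$ is determined by $\rho(1)=1$. The two terms of $\lambda$ describe the *base variables* and the hubs. The last term of $\rho$ describes the *base checks*.

All limits below are as $M\to\infty$. We have $\int\rho\le\eta+M^{-2}E[1/\kappa]$, $\int\lambda\ge M^{-2}\int\lambda_b$ and $M^2\eta\to0$. So the syndrome rate is eventually less than $R$. Also, if $z_M\to z\in(0,1)$, then
$$N\rho(z_M)=z^k+e^{M(\phi(z)+o(1))}+o(1).\tag{7}$$
Only finitely many $q$ are involved, so it suffices to treat each one for all large $M$.

*Step 2: The first two iterations.* By convexity of $\tanh^{-1}$ on $[0,1)$, a check with inputs $m_1,\dots,m_d$ sends a message $v$ with
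$$|v|\le|m_1|\,|t_2\cdots t_d|.\tag{8}$$
For $v\sim\mathsf Q^{(1)}$ this gives $|v|\le L$ and $E|v|\le L\rho(\tau)/\tau=O(1/N)$. Since $\phi(\tau)<0$, checks other than those of degree $k+1$ contribute $o(1/N)$ to $E|v|$. The number of inputs of a hub that come from checks of degree $k+1$ converges to $\mathrm{Poisson}(s)$. Hence $\mathsf P^{(1)}\to\mathsf z_q$ weakly. Moreover $Ee^{|v|}\le1+e^LE|v|$, so $Ee^{|m|}$ stays bounded under $\mathsf P^{(1)}$.

Let $\mu_1,\mu_2,\bar\mu_3$ denote the moments of $\mathsf P^{(1)}$. They converge to those of $\mathsf z_q$. By (7),
$$N\rho(\mu_2)=e^{M(\phi(\mu_2(\mathsf z_q))+o(1))},\qquad\rho(\mu_2)\to0,\qquad\rho(\bar\mu_3)=o(\rho(\mu_2)).\tag{9}$$
For $v\sim\mathsf Q^{(2)}$, inequality (8) and the bound on $Ee^{|m|}$ give $E[|v|^3e^{|v|/2}]=O(\rho(\bar\mu_3))$. Expanding to second order in $\tanh(v/2)$, we obtain
$$Ev=2\rho(\mu_1)+O(\rho(\bar\mu_3)),\qquad Ev^2=4\rho(\mu_2)+O(\rho(\bar\mu_3)),\tag{10}$$
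$$Z(\mathsf Q^{(2)})=1-\rho(\mu_1)+\tfrac12\rho(\mu_2)+O(\rho(\bar\mu_3)).\tag{11}$$

*Step 3: Failure for $q\in\mathcal B$.* At the second iteration a hub adds $\lceil sN\rceil$ independent copies of $v\sim\mathsf Q^{(2)}$. By (7), (9) and (10), the sum has variance $e^{M(\phi(\mu_2(\mathsf z_q))+o(1))}$. Its mean is at most $O(1)+e^{M(\phi(\zeta_q)+o(1))}$ in absolute value. By (6), the standard deviation tends to infinity and the mean is negligible beside it.

Since $E|v|^3=O(\mathrm{Var}\,v)$, Lyapunov's central limit theorem applies. So $\mu_1(\mathsf P^{(2)})\to0$ and $\mu_2(\mathsf P^{(2)})\to1$, and eventually $\mathsf P^{(2)}$ belongs to
$$\mathcal T=\{\mathsf a:\ |\mu_1(\mathsf a)|\le\epsilon,\ \mu_2(\mathsf a)\ge1-\epsilon\}.$$
Since $|t-\mathrm{sgn}\,t|\le1-t^2$, every member of $\mathcal T$ has error probability at least $\frac12-\epsilon$. It remains to show that one iteration maps $\mathcal T$ into itself for large $M$.

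Let $\mathsf a\in\mathcal T$. For odd $j$ we have $t^j\le(1+t)/2$, and likewise for $-t$. So $|\mu_j(\mathsf a)|\le\theta$, and every odd moment of $\rho(\mathsf a)$ is at most $\rho(\theta)$ in absolute value.

Multiply the check inputs of a hub, one at a time, by independent fair signs. Let $t$ refer to the input being changed, and $u$ to the sum of the other inputs and the initial message. The output has hyperbolic tangent $(t+u)/(1+tu)$. The odd parts in $t$ of this function and of its square are
$$f=\frac{(1-u^2)t}{1-u^2t^2}\qquad\text{and}\qquad2uf(1-tf).$$
As power series in $t$, their coefficients have absolute sums at most $1$ and $4$. So all the changes together alter the two output moments by at most $\lceil sN\rceil\rho(\theta)$ and $4\lceil sN\rceil\rho(\theta)$. By (7), $\lceil sN\rceil\rho(\theta)\to s\theta^k$.

Let $v_1,\dots,v_n$, with $n=\lceil sN\rceil$, be the changed inputs. Esseen's inequality [10] states that a sum of $n$ i.i.d. variables falls in any given unit interval with probability at most
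$$C_0\big(nE\min\{(v_1-v_2)^2,1\}\big)^{-1/2},$$
where $C_0$ is an absolute constant. The fair signs give
$$E\min\{(v_1-v_2)^2,1\}\ge\tfrac12E\min\{v_1^2,1\}\ge\tfrac12\rho(1-\epsilon).$$
Also $N\rho(1-\epsilon)\to\infty$, because $\theta_1<1-\epsilon$. So the changed sum has a fair sign, and its magnitude tends to infinity in probability, uniformly over $\mathcal T$. After the initial message is added, the two moments tend to $0$ and $1$.

Base variables carry only a fraction $M^{-2}$ of the edges. Thus the next distribution $\mathsf a'$ satisfies, uniformly over $\mathcal T$,
$$|\mu_1(\mathsf a')|\le\theta^kE[s]+o(1),\qquad\mu_2(\mathsf a')\ge1-4\theta^kE[s]-o(1).$$
By Lemma 4(c), $\mathsf a'\in\mathcal T$ for large $M$.

*Step 4: Success for $q\in\mathcal A\cup\{p\}$.* For large $M$ we have $\mu_1\ge\mu_2$. This follows from Lemma 4(a) if $q\in\mathcal A$, and from symmetry if $q=p$. By (9) and (11), $Z(\mathsf Q^{(2)})\le1-\rho(\mu_2)/4$ for large $M$, and $\mathsf Q^{(2)}\Rightarrow\delta_0$.

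Let $\mathsf P_h^{(l)}$ and $\mathsf P_b^{(l)}$ be the distributions of the messages sent by hubs and by base variables. We claim that, for each fixed $l\ge2$,
$$M^2Z(\mathsf P_h^{(l)})\to0,\qquad\mathsf P_b^{(l)}\Rightarrow\mathsf x_{l-2}.\tag{12}$$
For $l=2$ this follows from the preceding paragraph, since $Z(\mathsf P_h^{(2)})\le E\exp(-sN\rho(\mu_2)/4)$.

Assume (12) for some $l$. Then $Z(\mathsf P^{(l)})=O(M^{-2})$, so by (1) the outputs of all checks have uniformly bounded $Z$. Checks other than base checks carry a fraction $\eta\to0$ of the edges and do not affect the limit. At a base check, the number of inputs from base variables converges to $\mathrm{Poisson}(\kappa)$. Its hub inputs combine into a message with $Z\le\lceil\kappa_+M^2\rceil Z(\mathsf P_h^{(l)})\to0$. Therefore
$$\mathsf Q^{(l+1)}\Rightarrow\mathsf y_{l-1},\qquad\mathsf P_b^{(l+1)}\Rightarrow\mathsf x_{l-1}.$$
Since $Z(\mathsf y_{l-1})<1$, the quantity $Z(\mathsf P_h^{(l+1)})$ is exponentially small in $N$. This proves (12).

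Finally, $\rho'(1)\le CM^2$ for some $C\ge1$ independent of $M$. For large $M$ and any $l$ with $z=Z(\mathsf Q^{(l)})\le\frac12$, (1) gives
$$Z(\mathsf P^{(l)})\le M^{-2}z^2+E[z^{sN}]\le2M^{-2}z^2,\qquad Z(\mathsf Q^{(l+1)})\le2Cz^2.$$
Choose $l_0$ with $Z(\mathsf y_{l_0})<1/(4C)$. For large $M$ we have $Z(\mathsf Q^{(l_0+2)})<1/(4C)$. Fixing such an $M$, the last display gives $p_e^{(l)}\le Z(\mathsf P^{(l)})\to0$ as $l\to\infty$. ∎

*Remark:* The failure is not confined to the hubs, which are a vanishing fraction of the variable nodes. For $q\in\mathcal B$ and $l\ge3$, a base variable receives boundedly many messages, whose odd moments are at most $\rho(\theta)\to0$ in absolute value. As in Step 3, their sum $\Sigma$ has $E\tanh(\Sigma/2)\to0$, so $\Pr\{\Sigma<L\}\ge\tau/(1+\tau)-o(1)>0.4$. The initial message independently equals $-L$ with probability $q$. For large $M$ the bit error rate therefore stays above $q/3$.

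**Theorem 4.** *For every $p\in(0,\frac12)$,*
$$\Big(\frac p{1-p}\Big)^2\le\frac{q^*(p)}{1-q^*(p)}\le8\Big(\frac p{1-p}\Big)^2.$$
*The constant $\frac12$ in Theorem 2 cannot be replaced by any larger constant, even if only success is required.*

*Proof:* The lower bound is Theorem 2. For $p<(2-\sqrt2)/4$, Theorem 3 gives $q^*(p)\le q_0$, and (4) applies. For the remaining $p$ we have $\omega(p)>\frac18$, so the upper bound follows from $q^*(p)\le p$.

For the last claim, let $p\to0$ and apply Theorem 3 with $\mathcal B=\{q\}$, where $\omega(q)=9\,\omega(p)^2$. The ratio of the assumed to the true log-likelihood ratio is $L/(2L-\ln9)\to\frac12$. ∎

**Example 2.** Let $p=0.11$, so that $H_b(p)<\frac12$. Taking $\sigma=0.4$ in (3) shows that $q_0<0.096$. By Theorems 2 and 3, there is a degree distribution pair of syndrome rate below $\frac12$ for which the decoder tuned to $0.11$ succeeds at $q=0.11$, fails at $q=0.10$, and succeeds at every $q\le0.015$.

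## V. Conclusion

Under density evolution, the monotonicity of Slepian-Wolf decoding extends to a mismatched decoder when the true log-likelihood ratios are at least twice the assumed ones. No smaller factor works for all codes and sources. For binary symmetric correlation this determines the safe crossover odds to within a factor of $8$. The exact value of $q^*(p)$ remains open. In particular, we do not know whether monotonicity can fail when $p\ge(2-\sqrt2)/4$.
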